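# A proximal gradient method with rank reduction solves every Lipschitzian extended symmetric cone linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended linear complementarity problem over a symmetric cone through its reformulation with the bilinear penalty. Call the problem Lipschitzian if it is solvable for every right-hand side and its solution set depends on that vector in a Lipschitz way. This requires neither monotonicity nor sufficiency, and allows disconnected solution sets. For such problems and a large enough fixed penalty, we prove that every local minimizer is a solution, and that a proximal gradient method with a rank reduction step converges linearly from every starting point. In exact arithmetic it needs $O(\kappa^2\log(1/\epsilon))$ gradient evaluations, where $\kappa$ is the condition number, whatever the dimension and the symmetric cone. Conversely, linear convergence that is uniform in the right-hand side and the starting point forces the problem to be Lipschitzian. The method never projects onto the complementarity set, an operation we show to be NP-hard for the semidefinite cone. For Gaussian data with $O(n)$ constraints and $o(n)$ second-order cones, we find a sharp threshold between Lipschitzian and unsolvable problems.

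*Keywords:* Extended complementarity problems; Symmetric cones; Bilinear penalty; Error bounds; Proximal gradient method; Linear convergence

## 1. Introduction

Let $\mathcal K$ be the symmetric cone of a Euclidean Jordan algebra $V$. Our subject is the problem of finding $w=(x,y,z)\in V\times V\times\mathbb R^p$ such that

$$
\begin{cases} Aw-r\in\mathcal E,\\ x\in\mathcal K,\quad y\in\mathcal K,\quad \langle x,y\rangle=0,\end{cases}\tag{1}
$$

where $Aw=E(Mx-Ny+Pz)$ is a linear map into $\mathbb R^l$, $r\in\mathbb R^l$, and $\mathcal E$ is a closed convex cone. We denote its solution set by $\operatorname{Sol}(r)$. The polyhedral case goes back to Mangasarian and Pang [14]; see also Gowda [7] and Solodov [18].

Pan and Chen [15] introduced (1) for products of second-order cones (SOCs). They minimize

$$
\tfrac12\operatorname{dist}^2(Aw-r,\mathcal E)+\gamma\psi(x,y)\quad\text{over }S:=\mathcal K\times\mathcal K\times\mathbb R^p\tag{2}
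$$

by a proximal gradient method, for several penalties $\psi$. Under copositivity or row sufficiency conditions they show that stationary points are solutions. Their linear rate rests on an error bound that they could not verify for any of their penalties. They ask for conditions that guarantee it, and for a study of the solution set.

We show that these two questions are tied together. Take $\psi(x,y)=\langle x,y\rangle$, a choice that the stationary point theorem of [15] covers only when $w=0$ is already a solution. Call a point *reduced* if the smallest faces of $\mathcal K$ containing $x$ and $y$ are nearly orthogonal. Local minimizers are reduced, and any point can be made reduced by finitely many descent moves. Our main result, Theorem 4.3, states that the following are equivalent:

- The mapping $\operatorname{Sol}$ has nonempty values and is Lipschitz in the Hausdorff distance.
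- For some $\gamma\ge24$, reduced stationary points are solutions, for all $r$ and all small perturbations of $A$.
- For some $\gamma\ge24$, a gradient error bound holds at all reduced points, uniformly in $r$.
- For some $\gamma\ge24$, the proximal gradient method with rank reduction converges linearly, uniformly in $r$ and in the starting point.

The penalty and the rate depend only on the condition number of the problem. The modification of the method is necessary, as Section 2.2 shows.

The closest earlier work is of three kinds.

First, Lipschitz stability of conic complementarity systems has been studied through normal cones. See Ding, Sun and Ye [3] for the semidefinite normal cone and Ye and Zhou [21] for SOC error bounds. Ma and Sun [13] proved that, for square systems over $C^2$-cone reducible sets, the Aubin property forces local uniqueness. This fails for (1).

Second, linear rates for gap function methods were obtained in [12,22] under positivity or error bound hypotheses. Methods that project onto the nonconvex constraint set itself are analyzed in [10,11,20]. Those methods are available for orthants and SOCs, but Proposition 2.1 shows that their basic step is NP-hard for the semidefinite cone.

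Third, Hu and Ralph [9] used second-order conditions to obtain M-stationary limits of the penalty method over the orthant, and Wu and Zhang [19] studied stationarity of such limits for the semidefinite cone. Lemma 3.1 is a quantitative form of this idea. It holds for every symmetric cone, at a fixed penalty, with an absolute constant and with no constraint qualification. It also gives a method of optimal gradient complexity for finding approximate stationary points on the complementarity set (Theorem 4.1).

Section 2 collects background and examples. Section 3 proves the error bound, and Section 4 treats the algorithm and the equivalence. Section 5 concerns random problems. The hardness proof is in Appendix A.

All norms are Euclidean norms or the associated operator norms, and $\mathbb B$ is the closed unit ball. We write $\mathcal E^\circ$ for the polar cone, $[\cdot]^+_D$ for the projection onto a closed convex cone $D$, and $N_S$ for the normal cone to $S$. Put

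$$
\mathcal C:=\{(x,y,z)\in S:\langle x,y\rangle=0\}.
$$

The regular normal cone $\widehat N(w)$ at $w\in\mathcal C$ consists of the vectors $\nu$ with $\langle\nu,w'-w\rangle\le o(\|w'-w\|)$ for $w'\in\mathcal C$. It is a convex cone [17].

## 2. Preliminaries and examples

The inner product of $V$ is assumed to be associative, and $e$ is the unit element. Write $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$. We use the following standard facts [4].

**(J1)** The cone $\mathcal K$ is self-dual. The operator $L_x$ is self-adjoint, and it is positive semidefinite for $x\in\mathcal K$. Its norm is the largest absolute spectral value of $x$. Also $Q_x^2=Q_{x^2}$.

**(J2)** For an idempotent $c$, the space $V$ is the orthogonal sum of the eigenspaces $V(c,\lambda)$ of $L_c$, where $\lambda=0,\frac12,1$. The projections onto $V(c,0)$ and $V(c,1)$ map $\mathcal K$ into itself. Multiplication by an element of $V(c,\frac12)$ maps $V(c,\lambda)$ into $V(c,\lambda-\frac12)+V(c,\lambda+\frac12)$.

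**(J3)** For orthogonal idempotents $c_1,c_2$, put $V_{ii}=V(c_i,1)$ and $V_{12}=V(c_1,\frac12)\cap V(c_2,\frac12)$. Then $V_{11}\oplus V_{22}$ is a subalgebra, and

$$
V(c_1+c_2,1)=V_{11}\oplus V_{12}\oplus V_{22},\qquad V_{ii}\circ V_{12}\subseteq V_{12},\qquad V_{12}\circ V_{12}\subseteq V_{11}\oplus V_{22}.
$$

For $\zeta\in V_{12}$, the operator $Q_\zeta$ maps $V_{11}$ into $V_{22}$ and $V_{22}$ into $V_{11}$.

**(J4)** For $x\in\mathcal K$, let $c(x)$ be the sum of the spectral idempotents belonging to its positive spectral values, and put $V_x:=V(c(x),1)$. The smallest face containing $x$ is $\mathcal K\cap V_x$. It spans $V_x$ and has $x$ in its relative interior. Every element of $\mathcal K$ orthogonal to $x$ lies in $V(c(x),0)$.

**(J5)** If $\Lambda$ is a linear combination of operators $L_u$ and commutators $[L_u,L_v]$, then $\exp(t\Lambda)$ and $\exp(t\Lambda^T)$ map $\mathcal K$ onto itself for every real $t$.

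We measure the angle between two faces by

$$
\cos(x,y):=\max\{\langle u,v\rangle: u\in V_x,\ v\in V_y,\ \|u\|\le1,\ \|v\|\le1\}.
$$

This is the largest singular value of a product of two orthogonal projectors. On a product of cones it is the maximum over the blocks.

**Definition 2.1.** Problem (1) is *Lipschitzian with constant $\kappa>0$* if

$$
\operatorname{Sol}(r')\subseteq\operatorname{Sol}(r)+\kappa\|r-r'\|\mathbb B\qquad\text{for all }r,r'\in\mathbb R^l.\tag{3}
$$

It has the *Aubin property* at a solution $w^*\in\operatorname{Sol}(r^*)$ if (3) holds for $r,r'$ near $r^*$ after its left side is intersected with a fixed neighborhood of $w^*$.

Since $0\in\operatorname{Sol}(0)$, condition (3) includes solvability for every $r$. The product $\kappa\|A\|$ is unchanged by scaling, and we call it the condition number. The next lemma is a form of Mordukhovich's criterion [17, Theorem 9.40]. We include its short proof.

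**Lemma 2.1.** *Problem (1) is Lipschitzian with constant $\kappa$ if and only if*

$$
\|v\|\le\kappa\|A^Tv+\nu\|\qquad\text{for all }v\in\mathcal E^\circ,\ \bar w\in\mathcal C,\ \nu\in\widehat N(\bar w).\tag{4}
$$

*Under the Aubin property at $w^*\in\operatorname{Sol}(r)$, the inequality holds for $\bar w$ near $w^*$ and $v=[A\bar w-r]^+_{\mathcal E^\circ}$.*

**Proof.** Let $v=[A\bar w-r]^+_{\mathcal E^\circ}$. Every $v\in\mathcal E^\circ$ has this form, with $r=A\bar w-v$. Then $\bar w\in\operatorname{Sol}(r+v)$ and $\langle v,A\bar w-r\rangle=\|v\|^2$. Either stability property gives, for small $t>0$, a point $w_t\in\operatorname{Sol}(r+(1-t)v)$ with $\|w_t-\bar w\|\le\kappa t\|v\|$. Since $\langle v,Aw_t-r\rangle\le(1-t)\|v\|^2$,

$$
\langle A^Tv+\nu,w_t-\bar w\rangle\le-t\|v\|^2+o(t).
$$

The Cauchy–Schwarz inequality gives the inequality in (4).

Conversely, assume (4), and take $w'\in\operatorname{Sol}(r')$ and $\epsilon>0$. Let $\bar w$ minimize the coercive function

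$$
\kappa\operatorname{dist}(Aw-r,\mathcal E)+\sqrt{\|w-w'\|^2+\epsilon^2}
$$

over $\mathcal C$. If the first term were positive at $\bar w$, its gradient would be $\kappa A^Tv$ for a unit vector $v\in\mathcal E^\circ$. The gradient of the second term has norm less than one, so optimality would contradict (4). Hence $\bar w\in\operatorname{Sol}(r)$. Comparison with $w'$ gives $\|\bar w-w'\|\le\kappa\|r-r'\|+\epsilon$. Now let $\epsilon\to0$. □

### 2.1. Square problems

The problem with the equation $y=Mx+r$ is Lipschitzian when $M$ is strongly monotone. Over the orthant it is Lipschitzian for every $P$-matrix $M$. In these classical cases the solution is unique.

### 2.2. A problem with a spurious stationary point

Let $\mathcal K=\mathbb R_+$ and impose $x+y\ge r$. The problem is Lipschitzian. For $r>0$ its solution set consists of two disjoint rays. For every $\gamma>0$, the point $x=y=r/(2+\gamma)$ is stationary for (2) with $\psi=xy$, and it is not a solution. Projected gradient steps preserve the equation $x=y$, so they never approach a solution from a start on that line.

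### 2.3. The semidefinite complementarity set

One could try to avoid the penalty by projecting onto $\mathcal C$. The next result, proved in Appendix A, is an obstacle to this.

**Proposition 2.1.** *For the cone of real positive semidefinite matrices of order $n$, computing the Frobenius distance from a rational point to $\mathcal C$ is NP-hard, even to within an inverse polynomial in $n$.*

## 3. The constrained reformulation

It is useful to allow a general objective. In this section and the next, $h:V\times V\times\mathbb R^p\to[0,\infty)$ has a $1$-Lipschitz gradient, $\gamma\ge24$, and

$$
f(w):=h(w)+\gamma\langle x,y\rangle,\qquad \partial f(w):=\nabla f(w)+N_S(w).
$$

A point $w\in S$ is *stationary* if $0\in\partial f(w)$. It is *reduced* if

$$
\cos(x,y)\le3/\gamma.
$$

In statements about (1), we scale $A$ and $r$ so that $\|A\|\le1$, and take

$$
h(w)=\tfrac12\|v\|^2,\qquad v=[Aw-r]^+_{\mathcal E^\circ},\qquad\nabla h(w)=A^Tv.\tag{5}
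$$

The zeros of $f$ in $S$ are then the solutions of (1).

By self-duality, every $\xi\in\partial f(w)$ has the form

$$
\xi=\nabla h(w)+\gamma(a,b,0),\qquad a=y-y',\quad b=x-x',\tag{6}
$$

where

$$
x',y'\in\mathcal K,\qquad\langle x,y'\rangle=\langle x',y\rangle=0.\tag{7}
$$

Our main tool says that, when the faces are nearly orthogonal, $(a,b,0)$ is close to a normal to $\mathcal C$. The error is relative to $\|(a,b)\|$, although $x,y,x',y'$ may be far larger.

**Lemma 3.1.** *Let $(x,y,z)\in S$ satisfy $\cos(x,y)\le\eta\le1/8$. Let $x',y'$ satisfy (7), and put $a=y-y'$ and $b=x-x'$. Let $\bar y$ be the projection of $y$ onto $V(c(x),0)$. Then $\bar w:=(x,\bar y,z)\in\mathcal C$, and*

$$
\|y-\bar y\|\le\|a\|,\qquad\operatorname{dist}\big((a,b,0),\widehat N(\bar w)\big)\le8\sqrt\eta\,\|(a,b)\|.
$$

**Proof.** By (J2), $\bar w\in\mathcal C$. We find an automorphism of $\mathcal K$ near the identity that takes $\bar y$ to $y$, and then use its generator to construct the normal.

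*Step 1: the automorphism.* Put $c_1=c(x)$, $c_2=c(\bar y)$ and $c_0=e-c_1-c_2$. Since $\langle y,c_0\rangle=\langle\bar y,c_0\rangle=0$, facts (J3) and (J4) give

$$
y=y_{11}+y_{12}+\bar y\in V_{11}\oplus V_{12}\oplus V_{22}.
$$

For some $\delta>0$ we have $\bar y-\delta c_2\in\mathcal K$. Thus $L_{\bar y}$ is positive definite on its invariant subspace $V_{12}$. Choose $\zeta\in V_{12}$ with $2\bar y\circ\zeta=y_{12}$, and set

$$
\Lambda:=L_\zeta+2[L_\zeta,L_{c_2}].
$$

Its exponential is a Frobenius transformation [4, Chapter VI]. For $u\in V(c_2,\lambda)$,

$$
\Lambda u=\big((1+2\lambda)I-2L_{c_2}\big)(\zeta\circ u).
$$

By (J2), this is twice the component of $\zeta\circ u$ in $V(c_2,\lambda-\frac12)$. Consequently $\Lambda^3=0$, $\Lambda V_{11}=0$, and $\|\Lambda\|\le2\sigma$, where $\sigma:=\|L_\zeta\|$. For $u\in V_{22}$, fact (J3) gives

$$
\Lambda u=2\zeta\circ u\in V_{12},\qquad\tfrac12\Lambda^2u=Q_\zeta u\in V_{11}.\tag{8}
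$$

It follows that $s:=y-\exp(\Lambda)\bar y$ lies in $V_{11}=V_x$. By (J5), $\bar y+s=\exp(-\Lambda)y\in\mathcal K$, and projecting onto $V_{11}$ gives $s\in\mathcal K$. Thus $y=s+\exp(\Lambda)\bar y$ is a sum of two elements of $\mathcal K$, so $s\in V_y$. Since $\cos(x,y)<1$, we have $s=0$. Therefore

$$
y=\exp(\Lambda)\bar y,\qquad V_y=\exp(\Lambda)V_{22}.\tag{9}
$$

*Step 2: its size.* Suppose that $\sigma>0$. The spectral idempotent of $\zeta^2$ for the value $\sigma^2$ lies in $V_{11}\oplus V_{22}$. It is an eigenvector of $Q_\zeta^2=Q_{\zeta^2}$ with eigenvalue $\sigma^4$. On $V_{11}\oplus V_{22}$ the self-adjoint operator $Q_\zeta$ has zero diagonal blocks, so its norm there equals the norm of either off-diagonal block. Hence some unit vector $u\in V_{22}$ satisfies $\beta:=\|Q_\zeta u\|\ge\sigma^2$.

By (8) and (9), the vector $\exp(\Lambda)u$ lies in $V_y$, and its projection onto $V_x$ has norm $\beta$. Thus

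$$
\beta\le\eta\sqrt{1+4\sigma^2+\beta^2}\le\eta(1+2\beta).
$$

This gives $\sigma^2\le\beta\le2\eta$, and so

$$
\|\Lambda\|\le\sqrt{8\eta}\le1.\tag{10}
$$

The same bound is trivial when $\sigma=0$.

*Step 3: the normal.* If $u,v\in\mathcal K$ are orthogonal, then $t\mapsto\langle u,\exp(t\Lambda)v\rangle$ is nonnegative and vanishes at zero. Hence $\langle u,\Lambda v\rangle=0$. This is the Lyapunov-like property of [8]. The function $(u,v,z)\mapsto\langle u,(I+\Lambda)v\rangle$ therefore vanishes on $\mathcal C$, and its gradient at $\bar w$ belongs to $\widehat N(\bar w)$.

Put $x''=\exp(\Lambda^T)x'\in\mathcal K$. By (7) and (9), $\langle x'',\bar y\rangle=0$. Hence $(-y',-x'',0)\in N_S(\bar w)\subseteq\widehat N(\bar w)$. Adding the two normals gives $(\bar a,\bar b,0)\in\widehat N(\bar w)$, where

$$
\bar a=(I+\Lambda)\bar y-y',\qquad\bar b=(I+\Lambda^T)x-x''.
$$

*Step 4: the error.* We have

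$$
a=(\bar y-y')+\Lambda\bar y+\tfrac12\Lambda^2\bar y,\qquad
\exp(\Lambda^T)b=(x-x'')+\Lambda^Tx+\tfrac12(\Lambda^T)^2x.
$$

The terms of the first sum lie in $V(c_1,0)$, $V(c_1,\frac12)$ and $V(c_1,1)$. Those of the second lie in $V(c_2,0)$, $V(c_2,\frac12)$ and $V(c_2,1)$. Both sums are therefore orthogonal. Using (10), we obtain

$$
\|\Lambda\bar y\|\le\|y-\bar y\|\le\|a\|,\qquad\|\Lambda^Tx\|\le\|\exp(\Lambda^T)b\|\le\tfrac52\|b\|.
$$

Consequently $\|a-\bar a\|\le\frac12\|\Lambda\|\|a\|$, and

$$
\|b-\bar b\|\le\|(\exp(\Lambda^T)-I)b\|+\tfrac12\|(\Lambda^T)^2x\|\le\big(\tfrac32+\tfrac54\big)\|\Lambda\|\|b\|.
$$

Since $\frac{11}{4}\sqrt8<8$, the proof is complete. □

From now on, $\bar w$ denotes the point that Lemma 3.1 associates with $w$.

**Proposition 3.1.**

(a) *Every local minimizer of $f$ on $S$ is reduced.*

(b) *Let $w$ be reduced, let $\xi\in\partial f(w)$, and put $R=\|\xi-\nabla h(w)\|$. Then*

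$$
\|w-\bar w\|\le\frac R\gamma,\qquad\gamma\langle x,y\rangle\le\frac{R^2}{2\gamma},\qquad
\operatorname{dist}\big(-\nabla h(\bar w),\widehat N(\bar w)\big)\le\|\xi\|+\frac{15R}{\sqrt\gamma}.\tag{11}
$$

**Proof.** (a) If $w$ is not reduced, choose unit vectors $d_x\in V_x$ and $d_y\in V_y$ with $\langle d_x,d_y\rangle<-3/\gamma$. Put $d=(d_x,d_y,0)$. For small $t>0$ both points $w\pm td$ lie in $S$, and

$$
f(w+td)+f(w-td)-2f(w)\le2t^2\big(1+\gamma\langle d_x,d_y\rangle\big)<0.
$$

(b) In (6) we have $\|(a,b)\|=R/\gamma$. The first bound follows from Lemma 3.1. The second follows from

$$
\langle a,b\rangle=\langle x,y\rangle+\langle x',y'\rangle\ge\langle x,y\rangle.\tag{12}
$$

By Lemma 3.1 and the Lipschitz continuity of $\nabla h$, the distance in (11) is at most $R/\gamma+\|\xi\|+8\sqrt{3/\gamma}\,R$. This gives the third bound, since $\gamma\ge24$. □

**Theorem 3.1.** *Suppose that $\|A\|\le1$, that (1) is Lipschitzian with constant $\kappa\ge1$, and that $\gamma\ge1024\kappa^2$. For every $r$, every reduced $w\in S$ and every $\xi\in\partial f(w)$,*

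$$
f(w)\le5\kappa^2\|\xi\|^2,\qquad\operatorname{dist}(w,\operatorname{Sol}(r))\le4\kappa^2\|\xi\|.\tag{13}
$$

*In particular, the local minimizers, the reduced stationary points and the solutions of (1) coincide.*

**Proof.** Let $v$ and $\bar v$ be the residuals (5) at $w$ and $\bar w$. Then $R\le\|v\|+\|\xi\|$ and $\|v-\bar v\|\le R/\gamma$. Lemma 2.1 and (11) give

$$
\|v\|\le\kappa\|\xi\|+\Big(\frac{15\kappa}{\sqrt\gamma}+\frac1\gamma\Big)R\le\kappa\|\xi\|+\frac R2.
$$

Hence $\|v\|\le3\kappa\|\xi\|$ and $R\le4\kappa\|\xi\|$. The first bound follows from $f(w)\le\frac12\|v\|^2+R^2/(2\gamma)$. Since $\bar w\in\operatorname{Sol}(r+\bar v)$,

$$
\operatorname{dist}(w,\operatorname{Sol}(r))\le R/\gamma+\kappa(\|v\|+R/\gamma)\le4\kappa^2\|\xi\|.
$$

Finally, solutions are global minimizers, local minimizers are reduced and stationary, and reduced stationary points are solutions by (13). □

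## 4. The solution of the constrained problem

We work in exact arithmetic and allow spectral and singular value decompositions. The basic step applies to a function of the form

$$
\varphi(w)=\text{an affine function}+\|w\|^2+\gamma\langle x,y\rangle.\tag{14}
$$

Its gradient is Lipschitz with constant $\rho:=\gamma+2$.

**The step $u\mapsto\mathcal T_\varphi(u)$.** Compute $u_+=[u-\rho^{-1}\nabla\varphi(u)]^+_S$. Set $w=u_+$ and $\widetilde\varphi=\varphi+\frac12\|\cdot-u_+\|^2$. While $w=(x,y,z)$ is not reduced, repeat the following.

1. Choose unit vectors $d_x\in V_x$ and $d_y\in V_y$ with $\langle d_x,d_y\rangle=-\cos(x,y)$. Put $d=(d_x,d_y,0)$, and reverse its sign if necessary so that $\langle\nabla\widetilde\varphi(w),d\rangle\le0$.
2. Replace $w$ by $w+td$, with the largest $t$ for which this point lies in $S$.

The final point is $\mathcal T_\varphi(u)$.

Moving within a face until the rank drops is a familiar device in semidefinite programming [16]. On a product of cones the loop can be run separately on each block. For an SOC block, $V_x$ is simply $\{0\}$, $\mathbb Rx$ or the whole block.

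**Lemma 4.1.** *For $u\in S$, the loop ends after at most $2\operatorname{rank}V$ passes. The point $u'=\mathcal T_\varphi(u)$ is reduced, and some $\xi'\in\nabla\varphi(u')+N_S(u')$ satisfies*

$$
\|\xi'\|^2\le3\gamma^2\big(\varphi(u)-\varphi(u')\big).
$$

**Proof.** The coefficient of $t^2$ in $\widetilde\varphi(w+td)$ is $3-\gamma\cos(x,y)<0$, and the coefficient of $t$ is nonpositive. Thus this function decreases to $-\infty$ on $t\ge0$. Since $\widetilde\varphi$ is bounded below on $S$, the largest feasible $t$ is finite. Both new components stay in their previous faces, and at least one reaches the relative boundary. Hence $\operatorname{rank}x+\operatorname{rank}y$ drops at every pass.

Put $s_1=\|u_+-u\|$ and $s_2=\|u'-u_+\|$. The projected gradient step lowers $\varphi$ by at least $\rho s_1^2/2$, and the loop does not increase $\widetilde\varphi$. Therefore

$$
2\big(\varphi(u)-\varphi(u')\big)\ge\rho s_1^2+s_2^2.
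$$

The vector $\nu=-\nabla\varphi(u)-\rho(u_+-u)$ lies in $N_S(u_+)$. Since $u'$ belongs to the smallest face of $S$ containing $u_+$, we also have $\nu\in N_S(u')$. For $\xi'=\nabla\varphi(u')+\nu$,

$$
\|\xi'\|^2\le\rho^2(2s_1+s_2)^2\le\rho(\rho+4)(\rho s_1^2+s_2^2).
$$

It remains to note that $2(\gamma+2)(\gamma+6)\le3\gamma^2$ for $\gamma\ge24$. □

**Algorithm 4.1** *(Proximal gradient method with rank reduction).*

**Step 0.** Choose $w^0\in S$, $\gamma\ge24$ and an integer $J\ge1$. Set $k=0$.

**Step 1.** Form the model
$$\varphi_k(w)=h(w^k)+\langle\nabla h(w^k),w-w^k\rangle+\|w-w^k\|^2+\gamma\langle x,y\rangle.$$

**Step 2.** Starting from $u^0=w^k$, compute $u^j=\mathcal T_{\varphi_k}(u^{j-1})$ for $j=1,\dots,J$.

**Step 3.** Let $w^{k+1}$ minimize $\varphi_k(u)-\frac12\|u-w^k\|^2$ among $u^1,\dots,u^J$. Increase $k$ by one and return to Step 1.

An iteration uses one gradient of $h$ and $J$ projections onto $S$. Put

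$$
B:=36+6\gamma^2/J,\qquad\Delta_k:=\max_{1\le j\le J}\Big\{f(w^k)-\varphi_k(u^j)+\tfrac12\|u^j-w^k\|^2\Big\}.
$$

**Lemma 4.2.** *At iteration $k$,*

$$
f(w^{k+1})\le f(w^k)-\Delta_k,\qquad\|u^j-w^k\|^2\le2\Delta_k\quad(1\le j\le J).
$$

*Let $u$ be an inner iterate $u^j$ for which $\varphi_k(u^{j-1})-\varphi_k(u^j)$ is smallest. Then $u$ is reduced, and some $\xi\in\partial f(u)$ satisfies*

$$
f(w^k)-3\Delta_k\le f(u)\le f(w^k),\qquad\|\xi\|^2\le B\Delta_k.\tag{15}
$$

**Proof.** The Lipschitz continuity of $\nabla h$ gives

$$
\varphi_k(w)-\tfrac32\|w-w^k\|^2\le f(w)\le\varphi_k(w)-\tfrac12\|w-w^k\|^2.
$$

By Lemma 4.1, the values $\varphi_k(u^j)$ are nonincreasing, starting from $\varphi_k(u^0)=f(w^k)$. These two facts and the definition of $\Delta_k$ give all the assertions except the bound on $\xi$.

The total decrease of $\varphi_k$ is at most $\Delta_k$. Thus the vector $\xi'$ of Lemma 4.1 at $u$ satisfies $\|\xi'\|^2\le3\gamma^2\Delta_k/J$. Now

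$$
\xi:=\xi'+\nabla h(u)-\nabla h(w^k)-2(u-w^k)\in\partial f(u),
$$

and $\|\xi\|^2\le2\|\xi'\|^2+18\|u-w^k\|^2\le B\Delta_k$. □

Our first convergence result needs no stability assumption.

**Theorem 4.1.** *Let $h\ge0$ have a $1$-Lipschitz gradient. Take $w^0\in\mathcal C$, $\gamma\ge24$ and $J=\lceil\gamma^2\rceil$. Within $\lceil\gamma\rceil$ iterations, Algorithm 4.1 produces an inner iterate $u$ whose associated point $\bar u\in\mathcal C$ satisfies*

$$
\operatorname{dist}\big(-\nabla h(\bar u),\widehat N(\bar u)\big)\le48\sqrt{h(w^0)/\gamma}.
$$

**Proof.** Write $h_0=h(w^0)=f(w^0)$. Since $f\ge0$ on $S$, one of these iterations has $\Delta_k\le h_0/\gamma$. As $B\le42$, Lemma 4.2 gives $\|\xi\|^2\le42h_0/\gamma$ and $h(u)\le h_0$. A nonnegative function with $1$-Lipschitz gradient satisfies $\|\nabla h\|^2\le2h$. Hence $R\le2.75\sqrt{h_0}$, and (11) gives the result. □

Accuracy $\epsilon$ therefore costs $O(1+h_0/\epsilon^2)$ gradient evaluations and $O(1+h_0^3/\epsilon^6)$ projections onto $S$. Among bounds independent of the dimension, the gradient count is optimal in order. Indeed, the lower bound $\Omega(h_0/\epsilon^2)$ of [2] already applies when $h$ depends only on the free variable $z$. Every cluster point of the outputs as $\epsilon\to0$ is M-stationary, meaning that its negative gradient is a limit of regular normals at nearby points of $\mathcal C$.

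We now return to (1).

**Theorem 4.2.** *Let $\|A\|\le1$, $\kappa\ge1$ and $\gamma\ge1024\kappa^2$. Suppose that one of the following holds:*

(a) *Problem (1) is Lipschitzian with constant $\kappa$, and $w^0\in S$ is arbitrary.*

(b) *The Aubin property holds with constant $\kappa$ at $w^*\in\operatorname{Sol}(r)$, and $w^0\in S$ is sufficiently close to $w^*$.*

*Then*

$$
f(w^{k+1})\le\theta f(w^k),\qquad\theta:=1-\frac1{6\kappa^2B},\tag{16}
$$

*and $w^k$ converges R-linearly to a solution of (1).*

**Proof.** In case (a), inequalities (13) and (15) give

$$
f(w^k)\le(3+5\kappa^2B)\Delta_k\le6\kappa^2B\Delta_k,
$$

which proves (16). Since $\Delta_k\le f(w^k)$,

$$
\|w^{k+1}-w^k\|\le\sqrt{2f(w^0)}\,\theta^{k/2}.\tag{17}
$$

The iterates therefore converge R-linearly to a zero of $f$ in $S$.

In case (b), use the local part of Lemma 2.1 in the proof of Theorem 3.1. It gives the first inequality in (13) whenever $\|w-w^*\|$ and $\|\xi\|$ are small enough, because $\bar w$ is then near $w^*$. Suppose that (16) holds before iteration $k$. By Lemma 4.2, the inner iterates of iteration $k$ lie within $\sqrt{2f(w^0)}/(1-\sqrt\theta)$ of $w^0$, and $\|\xi\|^2\le Bf(w^0)$. Both bounds are independent of $k$ and tend to zero as $w^0\to w^*$. So (16) follows by induction, and (17) follows as before. □

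Take $\gamma=1024\kappa^2$ and $J=\lceil\gamma^2\rceil$. Then $\lceil252\kappa^2\ln(1/\epsilon)\rceil$ gradient evaluations give $f(w^k)\le\epsilon f(w^0)$. This is the order attained by gradient descent on a linear least squares problem. The number of projections is $O(\kappa^6\log(1/\epsilon))$. With $J=1$ there is one projection per iteration, as in [15], and the latter bound counts the iterations.

The next theorem shows that the Lipschitzian hypothesis is exactly what these uniform conclusions require.

**Theorem 4.3.** *For problem (1) over a symmetric cone, with $\|A\|\le1$, the following are equivalent.*

(a) *The problem is Lipschitzian.*

(b) *There are $\gamma\ge24$ and $\delta>0$ such that, for all data $(A',r')$ with $\|A'-A\|<\delta$, every reduced stationary point is a solution.*

(c) *There are $\gamma\ge24$ and $\tau>0$ such that $f(w)\le\tau\operatorname{dist}^2(0,\partial f(w))$ for every $r$ and every reduced $w$.*

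(d) *There are $\gamma\ge24$, $J\ge1$ and $\theta\in(0,1)$ such that Algorithm 4.1 satisfies $f(w^{k+1})\le\theta f(w^k)$ for every $r$, $w^0$ and $k$.*

*If (a) holds with constant $\kappa\ge1$, then (b)–(d) hold for every $\gamma\ge1024\kappa^2$ and every $J$.*

**Proof.** Theorem 3.1 gives (a) ⇒ (c). Under (c), Lemma 4.2 gives $f(w^k)\le(3+\tau B)\Delta_k$, and hence (d).

Assume (d). Run the algorithm for the right-hand side $r$, starting at $w^0\in\operatorname{Sol}(r')$. Then $f(w^0)\le\frac12\|r-r'\|^2$. As in (17), the iterates converge to a point of $\operatorname{Sol}(r)$ within $\|r-r'\|/(1-\sqrt\theta)$ of $w^0$. This proves (a).

We finish by proving that (b) and (c) are equivalent for each fixed $\gamma$. Assume (c), and let $w$ be reduced and stationary for $(A',r')$, with residual $v$. For the data $(A,Aw-v)$ it has the same residual, and $(A-A')^Tv\in\partial f(w)$. Thus

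$$
\tfrac12\|v\|^2+\gamma\langle x,y\rangle\le\tau\|A-A'\|^2\|v\|^2.
$$

If $\|A-A'\|<(2\tau)^{-1/2}$, both terms on the left vanish. This proves (b).

Assume (b). Let $w$ be reduced, with residual $v$, and let $\xi\in\partial f(w)$. If $\|\xi\|<\delta\|v\|$, put

$$
A'=A-\frac{v\xi^T}{\|v\|^2},\qquad r'=A'w-v.
$$

For these data, $w$ is stationary and has the nonzero residual $v$, contrary to (b). Hence $\|v\|\le\|\xi\|/\delta$. Together with the second inequality in (11), this proves (c). □

For example, suppose that $\langle M^TE^Tv,N^TE^Tv\rangle>0$ for all nonzero $v\in\mathcal E^\circ$. This strict copositivity condition persists under small perturbations of $A$. At a stationary point, (6) and (12) force $v=0$, and then $\langle x,y\rangle=0$. So (b) holds, and such problems are Lipschitzian.

## 5. Random problems

We now determine when random problems satisfy the hypothesis. Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}\subset\mathbb R^n$ be a product of SOCs, and let $p=0$. Let the entries of $A\in\mathbb R^{l\times2n}$ and $r\in\mathbb R^l$ be independent standard normal variables. The effective number of constraints is the statistical dimension [1]

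$$
\delta(\mathcal E^\circ):=\mathbb E\,\|[g']^+_{\mathcal E^\circ}\|^2,\qquad g'\sim N(0,I_l).
$$

It equals $l/2$ for a self-dual cone $\mathcal E$, and $l$ for $\mathcal E=\{0\}$.

**Theorem 5.1.** *In this model, let $n\to\infty$ with $q=o(n)$, $l=O(n)$ and $\delta(\mathcal E^\circ)/n\to\alpha$. The following statements hold with probability tending to one.*

(a) *If $\alpha<1/2$, the problem is Lipschitzian with condition number bounded independently of $n$. Hence, after scaling, Algorithm 4.1 with suitable fixed parameters converges for every right-hand side at a linear rate independent of $n$.*

(b) *If $\alpha>1/2$, then $\operatorname{Sol}(r)$ is empty.*

**Proof.** We use Gordon's comparison inequality [6]. Let $G$, $g$ and $g'$ be an independent standard Gaussian matrix and vectors, let $u_i,v_j$ be unit vectors, and let $c_{ij}$ be real numbers. Then

$$
\mathbb P\Big(\inf_i\sup_j\{\langle Gu_i,v_j\rangle+c_{ij}\}<t\Big)
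\le2\,\mathbb P\Big(\inf_i\sup_j\{\langle g,u_i\rangle+\langle g',v_j\rangle+c_{ij}\}\le t\Big).\tag{18}
$$

This holds for finite families, and extends by approximation to those used below.

Put $\mathcal N=\bigcup_{w\in\mathcal C}\widehat N(w)$. Consider one block, and write $a=(a_1,a_2)$ and $b=(b_1,b_2)$ with $a_1,b_1$ scalar. Every normal $(a,b)$ satisfies

$$
\|sa_2-tb_2\|\le|sa_1+tb_1|\quad\text{for some unit vector }(s,t).\tag{19}
$$

Indeed, at a point with $y=0$ we have $a\in-\mathcal K^{n_i}$, and at a point with $x=0$ we have $b\in-\mathcal K^{n_i}$. At any other point, $x=s(1,\omega)$ and $y=t(1,-\omega)$ with $s,t>0$ and $\|\omega\|=1$. Varying $s$, $t$ and $\omega$ gives $sa_2-tb_2=-(sa_1+tb_1)\omega$.

Now let $g_i=(a,b)$ be the $i$th block of a standard Gaussian vector $g\in\mathbb R^{2n}$. Put

$$
e_i=\|(a_1,b_1)\|+\max_{s^2+t^2=1}\big|\,\|sa_2-tb_2\|-\sqrt{n_i}\,\big|.
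$$

With $G_i=[a_2\ \ b_2]$, the maximum is at most $\|G_i^TG_i-n_iI\|/\sqrt{n_i}$. So $\mathbb Ee_i^2$ is bounded by an absolute constant.

The difference of the two sides of (19) is $\sqrt2$-Lipschitz. Hence the distance from $g_i$ to the normals of its block is at least $\sqrt{n_i/2}-e_i$.

Every complementary pair in the block can be written as $w_i=(s(1,\omega),t(1,-\omega))$ with $\|\omega\|\le1$. Its squared norm is $(s^2+t^2)(1+\|\omega\|^2)$, and therefore $\langle g_i,w_i\rangle\le(\sqrt{n_i/2}+e_i)\|w_i\|$.

Since $\sum_ie_i^2=o(n)$ in probability, summing over the blocks gives, in probability,

$$
\operatorname{dist}(g,\mathcal N)\ge\sqrt{n/2}-o(\sqrt n),\qquad
\sup_{w\in\mathcal C,\ \|w\|=1}\langle g,w\rangle\le\sqrt{n/2}+o(\sqrt n).\tag{20}
$$

Gaussian concentration also gives $\|[g']^+_{\mathcal E^\circ}\|=\sqrt{\alpha n}+o(\sqrt n)$ in probability.

(a) We may assume that $\mathcal E^\circ\ne\{0\}$. Apply (18) to $\langle A^Tv+\nu,s\rangle$, with the infimum over unit $v\in\mathcal E^\circ$ and $\nu\in\mathcal N$, and the supremum over unit $s\in\mathbb R^{2n}$. By (20), with probability tending to one,

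$$
\inf_{v,\nu}\|A^Tv+\nu\|\ge\tfrac12\big(\sqrt{1/2}-\sqrt\alpha\big)\sqrt n.
$$

Also $\|A\|=O(\sqrt n)$ with probability tending to one. Lemma 2.1 and Theorem 4.2 give the claim.

(b) Apply (18) to $\langle Aw-tr,v\rangle$, with the infimum over unit $(w,t)\in\mathcal C\times\mathbb R_+$ and the supremum over unit $v\in\mathcal E^\circ$. By (20), the comparison value is at least $(\sqrt\alpha-\sqrt{1/2}-o(1))\sqrt n$ in probability. Thus the original value is positive with probability tending to one. A solution $w$ would make it nonpositive, by normalizing $(w,1)$. □

The successful experiments in [15] use self-dual cones $\mathcal E$, with $\delta(\mathcal E^\circ)/n$ about $0.38$ and $0.42$. That paper reports poor results for $\mathcal E=\{0\}$, where the same dimensions would give $0.75$ and $0.83$. Theorem 5.1 suggests that those problems may have had no solution. It does not prove this, because the matrices in [15] are sparse and $r$ is generated from a feasible point.

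## 6. Conclusions

For the extended linear complementarity problem over a symmetric cone, Lipschitz dependence of the solution set is equivalent to a uniform error bound at reduced points. It is also equivalent to uniform linear convergence of a proximal gradient method with rank reduction. The constants depend only on the condition number.

We have not decided when the error bound assumed in [15], which measures the distance to all stationary points, holds for the unmodified method. We also make no claim that the numerical constants or the projection counts are sharp. Finally, Lemma 3.1 uses the automorphisms of a symmetric cone, and we do not know which other cones admit such an estimate.

## Appendix A

**Proof of Proposition 2.1.** We reduce from the maximum cut problem for simple graphs, which is NP-hard [5]. In this proof, norms are Frobenius norms, and the constants in $O(\cdot)$ are bounded by fixed polynomials in $n$.

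Given a graph on $\{1,\dots,n\}$, put $\sigma_i=i^2$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Set

$$
H_{ij}=t\,\frac{|i^2-j^2|}{2ij}
$$

if $ij$ is an edge, and $H_{ij}=0$ otherwise. Here $t=n^{-c}$ for a sufficiently large absolute integer $c$. In particular, $\Sigma\pm H$ are positive definite.

Two positive semidefinite matrices are complementary exactly when they are supported on the ranges of $\Pi$ and $I-\Pi$ for some orthogonal projector $\Pi$. For fixed $\Pi$, the nearest such pair to $(\Sigma+H,\Sigma-H)$ is obtained by compressing the two matrices to those ranges. Writing $U=2\Pi-I$ and expanding gives

$$
\operatorname{dist}^2\big((\Sigma+H,\Sigma-H),\mathcal C\big)=\|\Sigma\|^2+\|H\|^2-\max_{U=U^T,\ U^2=I}\Phi(U),
$$

where

$$
\Phi(U)=\sum_{i\ne j}\Big[(\sigma_i+\sigma_j)H_{ij}U_{ij}-\tfrac14(\sigma_i-\sigma_j)^2U_{ij}^2\Big]-\tfrac14\|UH-HU\|^2.
$$

Let $\chi$ be the size of a maximum cut. We show that $\max\Phi=2t^2\chi+O(t^3)$.

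A maximizer satisfies $\Phi(U)\ge\Phi(I)=0$, so its off-diagonal part is $O(t)$. The equation $U^2=I$ then gives $U_{ii}=\varepsilon_i+O(t^2)$ for signs $\varepsilon_i$, and $(\varepsilon_i+\varepsilon_j)U_{ij}=O(t^2)$ for $i\ne j$. Summing over ordered pairs, we obtain

$$
\Phi(U)=\sum_{\varepsilon_i\ne\varepsilon_j}\Big[(\sigma_i+\sigma_j)H_{ij}U_{ij}-\tfrac14(\sigma_i-\sigma_j)^2U_{ij}^2-H_{ij}^2\Big]+O(t^3).
$$

The maximum of each bracket over $U_{ij}$ is $4\sigma_i\sigma_jH_{ij}^2/(\sigma_i-\sigma_j)^2$. This equals $t^2$ for an edge and zero otherwise, which proves the upper bound.

For the lower bound, let $D=\operatorname{diag}(\varepsilon_i)$ describe a maximum cut. Put

$$
Z_{ij}=\frac{2(\sigma_i+\sigma_j)H_{ij}}{(\sigma_i-\sigma_j)^2}\quad\text{if }\varepsilon_i\ne\varepsilon_j,
$$

and $Z_{ij}=0$ otherwise. Then $DZ+ZD=0$, so $(D+Z)^2=I+Z^2$. Hence

$$
U=(D+Z)(I+Z^2)^{-1/2}=D+Z+O(t^2)
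$$

is a symmetric involution, and $\Phi(U)=2t^2\chi+O(t^3)$.

For large enough $c$, the error is less than $t^2/4$. An approximation of the distance to inverse polynomial accuracy therefore determines the integer $\chi$. □
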